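# The Critical Range of the Nonlinear Stochastic Pose Filter on SE(3) for a Body at Rest

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashim, Brown and McIsaac designed two pose filters on $\mathbb{SE}(3)$: a deterministic filter with a quadratic position potential, and a stochastic filter with a quartic one. This paper finds the exact order of the attitude error of both filters for a body resting at distance $L\ge1$ from the inertial origin. The pose measurements and the initialization are exact, there is no bias, and the gains are arbitrary but fixed. The only disturbance is isotropic white noise of small intensity $\sigma$ in the velocity measurements.

The long-run mean square attitude error has order $\min\{1,\sigma+L^2\sigma^2\}$ for the deterministic filter and $\min\{1,\sigma+L^4\sigma^3\}$ for the stochastic filter. The critical ranges are therefore $\sigma^{-1}$ and $\sigma^{-3/4}$. Far beyond its critical range, each filter has a long-run mean attitude error that tends to $180^\circ$ as $\sigma\to0$. Between the two ranges, the deterministic filter is accurate while the stochastic filter approaches the worst possible attitude.

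## 1. Introduction

This paper asks how far from the inertial origin a nonlinear pose filter remains usable when its velocity measurements are noisy. Complementary filters on $\mathbb{SO}(3)$ [2] have been extended to pose and velocity bias estimation on $\mathbb{SE}(3)$ [3] and to general Lie groups [4], with convergence proved in the absence of noise. In a common design, the innovation enters the bias estimator through the transposed adjoint of the estimated pose. The position error, multiplied by a lever arm, then drives the gyro bias estimate. Wang and Tayebi [5] regarded the coupling of translation into rotation as undesirable and constructed decoupled observers.

Hashim, Brown and McIsaac [1] treat the velocity noise explicitly. They start from a deterministic filter and replace its quadratic position potential by a quartic one, which makes the bias adaptation cubic in the position error. The later estimators of Hashim and Lewis [6] keep this cubic lever-arm term. These works give upper bounds, as does the recent local analysis of an invariant Kalman filter in [7]. I know of no matching lower bound for such filters in terms of range.

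In the proof of [1, Theorem 2], the covariance bound is redefined to include gyro noise multiplied by the estimated position. At range $L$ and noise intensity $\sigma$, that quantity has order at least $\sigma L^2$. The resulting bound on the attitude error therefore tends to zero only when $L\ll\sigma^{-1/2}$.

The present paper determines how far this guarantee can be extended. It considers a body at rest, with exact pose measurements, exact initialization, no bias, isotropic noise and any fixed positive gains. As $\sigma\to0$:

1. The long-run mean square attitude error of the stochastic filter has exact order $\min\{1,\sigma+L^4\sigma^3\}$. The guarantee thus extends to $L\ll\sigma^{-3/4}$ and no further.
2. For $L\gg\sigma^{-3/4}$, its long-run mean attitude error tends to a half-turn.
3. The deterministic filter has order $\min\{1,\sigma+L^2\sigma^2\}$ and approaches a half-turn for $L\gg\sigma^{-1}$. The quartic potential therefore shortens the usable range.

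The cause is a coning motion generated inside the filter. The lever arm turns the bias loop into a fast planar oscillator. Noise gives the oscillator angular momentum, which twists the attitude estimate about the line joining the origin to the body. This effect is absent from the linearized equations.

Coning is classical in inertial navigation [8, 9]. The proofs also borrow occupation measures [10] and perturbed test functions [11] from stochastic averaging, the action integral as an adiabatic invariant [12], and position–momentum cross terms from hypocoercivity [13].

Section 2 fixes notation. Section 3 states the problem and derives the closed loop. Section 4 isolates the twist and bounds the attitude error. Section 5 proves the two main theorems, and Section 6 concludes. Two constructions are given in the appendices.

## 2. Mathematical Notation and Background

The Euclidean norm is $|\cdot|$, and $[a]_\times b=a\times b$. For a pose $T=(R,P)$ and $\Omega,V\in\mathbb R^3$,
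$$
T=\begin{bmatrix}R&P\\0&1\end{bmatrix},\qquad 
[(\Omega,V)]_\wedge=\begin{bmatrix}[\Omega]_\times&V\\0&0\end{bmatrix},\qquad 
\mathrm{Ad}_T=\begin{bmatrix}R&0\\ [P]_\times R&R\end{bmatrix}.
$$
The error of an estimate $\hat T$ is $\tilde T=T\hat T^{-1}$, so $\tilde R=R\hat R^\top$ and $\tilde P=P-\tilde R\hat P$.

Vectors are identified with pure quaternions, with product $ab=(-a\cdot b,\ a\times b)$. A bar denotes conjugation. Let $\theta<\pi$ be the rotation angle of $\tilde R$, and let $q=(q_0,\mathbf q)$ be its unit quaternion with $q_0=\cos(\theta/2)>0$. The Rodrigues vector, normalized distance and antisymmetric part used in [1] are
$$
\rho=\mathbf q/q_0,\qquad \|\tilde R\|_I=|\mathbf q|^2,\qquad \Upsilon_a(\tilde R)=2q_0\mathbf q .
$$
Put $g=g(q)=2q_0|\mathbf q|^2\mathbf q$. Then $|g|\le\min\{1,\theta\}$.

For a function $G$ of the state, $\mathcal LG$ is its Itô drift and $\Gamma(G)$ is its quadratic variation rate. The symbol $\circ$ marks Stratonovich differentials. We use Khasminskii's test [14]: a diffusion with locally Lipschitz coefficients on an open set exists for all time if some nonnegative $C^2$ function with compact sublevel sets satisfies $\mathcal LG\le C(1+G)$.

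Positive constants $c,C$ may change from line to line. They depend only on the filter gains and on any cutoff functions that have been fixed.

## 3. Problem Formulation in Stochastic Sense

Let $\mathcal Y_m$ be the measured group velocity and $\hat b=(\hat b_\Omega,\hat b_V)$ the bias estimate. Both filters of [1, Section 4] have the form
$$
\begin{aligned}
\dot{\hat T}&=\hat T\big[\mathcal Y_m-\hat b+\mathrm{Ad}_{\hat T}^{-1}(w,\ k\tilde R^\top\tilde P)\big]_\wedge,\qquad w=D\rho+\kappa_0q_0\mathbf q,\\
\dot{\hat b}&=-\gamma\,\mathrm{Ad}_{\hat T}^\top\big(g,\ 4|\tilde P|^{2m-2}\tilde R^\top\tilde P\big)-\kappa\hat b,\qquad \kappa=k_b\gamma .
\end{aligned}\tag{1}
$$
The **deterministic filter** has exponent $m=1$, with $k=k_wk_p$, $D=2k\mathbf I_3$ and $\kappa_0=2k$. The **stochastic filter** has $m=2$, $k=k_wk_p/\varepsilon$, and
$$
D=2k\mathbf I_3+\mathrm{diag}(\hat\sigma_1,\hat\sigma_2,\hat\sigma_3),\qquad \kappa_0=2k+2k_wk_p\textstyle\sum_{i=1}^3\hat\sigma_i,
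$$
$$
\dot{\hat\sigma}_i=\bar\pi\big(|\mathbf q|^2q_i^2+4k_wk_pq_0^2|\mathbf q|^4-k_\sigma\hat\sigma_i\big).
$$
The other three components of $\hat\sigma$ in [1] do not affect the estimate.

**Assumption 1.** The pose $T$ is constant and measured exactly, with $P=Le$, $|e|=1$ and $L\ge1$. The velocity measurement is $\mathcal Y_m\,dt=\sqrt\sigma\circ d\beta$, where $\beta=(\beta_\Omega,\beta_V)$ is a standard Brownian motion in $\mathbb R^6$ and $0<\sigma\le\min\{1,4k\}$. Initially $\hat T=T$, $\hat b=0$ and $\hat\sigma=0$. All gains are positive and independent of $\sigma$ and $T$.

Under this assumption $0\le\hat\sigma_i\le(1+k_wk_p)/k_\sigma$. Hence, for a constant $\bar k$,
$$
2k\mathbf I_3\le D\le C\mathbf I_3,\qquad |\dot D|\le C,\qquad \mathbf q\cdot w\ge2k|\mathbf q||\rho|,\qquad |w|\le\bar k|\rho|. \tag{2}
$$
Introduce the parameters
$$
\delta=\sqrt\sigma,\qquad \mu=(L\delta)^m,\qquad \nu=\mu/\delta,\qquad \Lambda=\mu\delta,
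$$
so that $\Lambda^2=L^{2m}\sigma^{m+1}$. Define scaled variables by
$$
\tilde P=-L\delta y,\qquad x=e+\delta y=\tilde R\hat P/L,\qquad R\hat b_\Omega=\mu\alpha,\qquad R\hat b_V=-\mu u .
$$
The error obeys
$$
d\tilde T=-\tilde T\big[\mathrm{Ad}_{\hat T}(\delta\circ d\beta-\hat b\,dt)+(w,k\tilde R^\top\tilde P)dt\big]_\wedge .
$$
Put $B=-R\beta_\Omega$, $B'=R\beta_V$ and $F=4|y|^{2m-2}y$. Since $\tilde Rg=g$ and $x\times F=e\times F$, the closed loop is
$$
\begin{aligned}
dq&=\tfrac12(\mu\alpha\,dt+\delta\circ dB)\,q-\tfrac12qw\,dt,\\
dy&=(\nu\,\alpha\times x+\nu u/L-ky)\,dt+(\circ\,dB)\times x+dB'/L,\\
\dot\alpha&=-\gamma\nu\,e\times F-\gamma g/\mu-\kappa\alpha,\\
\dot u&=-\gamma\nu F/L-\kappa u .
\end{aligned}\tag{3}
$$
The vector $\mathbf a=\mu(\alpha-Le\times u)$ and its component $A=e\cdot\mathbf a=\mu\,e\cdot\alpha$ satisfy
$$
\dot{\mathbf a}=-\gamma g-\kappa\mathbf a,\qquad |A|\le|\mathbf a|\le1/k_b. \tag{4}
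$$

Two further quantities are unaffected by the large terms in (3):
$$
H=\frac{|\mathbf q|^4}{\mu^2}+\frac2m|y|^{2m}+\frac{|\alpha|^2+|u|^2}{2\gamma},\qquad S=\alpha\cdot y .
$$
Here $H$ is the potential of [1], without its covariance term, divided by $\mu^2$. The quantity $S$ is the angular momentum mentioned in the introduction. From now on, $O(r)$ denotes a quantity bounded in norm by $Cr(1+H)^C$.

**Lemma 1.** *Under Assumption 1 the solution exists for all time with $q_0>0$, and $\sup_t\mathbb E H^j\le C_j$ for every $j\geq1$. Moreover, $\mathcal LH$ and $\Gamma(H)$ are $O(1)$. If $\mu\ge1$, then*
$$
\mathcal LS=O(1),\qquad \Gamma(S)=|x\times\alpha|^2+|\alpha|^2/L^2. \tag{5}
$$

**Proof.** In $\mathcal LH$ the terms containing $\nu$ cancel, and so do the terms $\pm\alpha\cdot g/\mu$. The remaining first-order terms are
$$
-\mu^{-2}g\cdot w-4k|y|^{2m}-k_b(|\alpha|^2+|u|^2).
$$
By (2), their sum lies between $-CH$ and $-cH$.

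The noise adds $2e\cdot x+3/L^2$ to the drift of $|y|^2$, and $\Gamma(|y|^2)\le8|y|^2$ because $x\times y=e\times y$. It adds at most $C\delta^2|\mathbf q|^2$ in absolute value to the drift of $|\mathbf q|^4$, and $\Gamma(|\mathbf q|^4)\le C\delta^2|\mathbf q|^6$. Since $\delta^2\le\mu$, the noise terms in $\mathcal LH$ are bounded by $C(1+H)^{3/4}$, and $\Gamma(H)\le C(1+H)^{3/2}$. Therefore
$$
\mathcal L(1+H)^j\le-c_j(1+H)^j+C_j. \tag{6}
$$
Also, by (2) and $\sigma\le4k$,
$$
\mathcal L(-\log q_0)=\tfrac12\rho\cdot(\mu\alpha-w)+\tfrac\sigma8(3+|\rho|^2)\le C(1+\mu^2H).
$$
As $\hat\sigma$ stays bounded, Khasminskii's test with $H-\log q_0$ gives global existence with $q_0>0$. The moment bounds follow from (6) by localization and Gronwall's inequality.

Finally, $\alpha\cdot u=\mathbf a\cdot u/\mu$, so (3) gives
$$
\mathcal LS=-(k+\kappa)S+\frac{\mathbf a\cdot u}{L\delta}-\frac\gamma\mu\,g\cdot y-\delta\,\alpha\cdot x .
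$$
This is $O(1)$ when $\mu\ge1$. The formula for $\Gamma(S)$ is read from (3). ∎

**Definition 1.** Fix times $t_n\to\infty$ and a free ultrafilter on the indices. The long-run average $\langle G\rangle$ is the limit of $t_n^{-1}\int_0^{t_n}\mathbb E[G]\,dt$ along it. Put $\Theta=\langle\theta^2\rangle^{1/2}$.

All estimates are uniform in this choice, so they bound both the lower and the upper limits of the time averages. By Itô's formula, $\langle\mathcal LG\rangle=0$ whenever $G$ and $\Gamma(G)$ are bounded by polynomials in $H$ and $\mathcal LG$ is integrable on finite time intervals. Applying this identity is called *testing with $G$*. For example, testing with $A^2$ gives
$$
\langle A^2\rangle^{1/2}\le\Theta/k_b. \tag{7}
$$

## 4. Attitude Error Dynamics

The term $\mu\alpha$ in (3) can be large, but it mostly rocks $q$ and $x$ together. We remove this common motion. For $x$ near $e$, put $n=x/|x|$ and
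$$
\phi(x)=\frac{(1+e\cdot n,\ e\times n)}{|e+n|},
$$
the shortest rotation taking $e$ to $n$. Let $\epsilon_0=\min\{1/4,\ kk_b/32,\ k/(2\bar k)\}$. By multiplying $\log\phi$ by a cutoff, extend $\phi$ from a small ball about $e$ to a smooth unit quaternion on $\mathbb R^3$. The extension equals $1$ outside a compact set, satisfies $|\phi-1|\le\epsilon_0$, and has vector part orthogonal to $e$.

Define $p=(p_0,\mathbf p)=\bar\phi(x)q$ and $d=|p-q|$. Then
$$
d\le\min\{\epsilon_0,C\delta|y|\},\qquad |e\cdot\mathbf p|\le|\mathbf q|. \tag{8}
$$
The second bound holds because $e\cdot\mathbf p$ is the inner product of $q$ with the pure unit quaternion $\phi e$.

For a function $G$ on the unit sphere of quaternions, let $\partial G[v]$ be its derivative along the tangent vector $v$, and let $ZG(p)=\partial G[ep]$. Put $\tau=\delta+\sqrt{\delta\Lambda}+\delta\Lambda$.

**Lemma 2.** *For smooth $G$ we have $\Gamma(G(p))\le C\delta^2|\nabla G|^2$ and*
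$$
\mathcal L[G(p)]=\tfrac12\big(A+\tfrac12\Lambda S\big)ZG-\tfrac12\partial G[pw]+O(\tau)|\nabla G|+O(\delta^2)|\nabla^2G|, \tag{9}
$$
*where derivatives are taken on the sphere. Moreover,*
$$
\mathbf p\cdot w\ge k|\mathbf q||\rho|-Cd^2,\qquad \langle1/q_0\rangle\le C(1+\Lambda). \tag{10}
$$

**Proof.** Under the joint rotation $\dot x=v\times x$, $\dot q=\frac12vq$, we have $\dot p=\frac12(M(x)v)p$ for a smooth matrix $M$ that is constant outside a compact set. Near $e$,
$$
M(x)v=\frac{v\cdot(e+n)}{1+e\cdot n}\,e .
$$
It suffices to check this for three choices of $v$, which span $\mathbb R^3$ when $n\ne e$:

- Rotation about $n$ fixes $\phi$ and gives $Mv=\bar\phi n\phi=e$.
- Rotation about $e$ conjugates $\phi$ and gives $Mv=e$.
- Rotation about $e\times n$ multiplies $\phi$ and $q$ on the left by the same quaternion and gives $Mv=0$.

Since $\mu\alpha\cdot e=A$ and $\mu\alpha\cdot x=A+\Lambda S$,
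$$
M(x)\mu\alpha=(A+\tfrac12\Lambda S)e+O(\delta+\delta\Lambda).
$$
This also holds outside the small ball, where $1\le C\delta|y|$ and $\mu\le C\delta\Lambda|y|^2$.

The remaining Stratonovich drift of $x$ is $\mu u/L-k\delta y$. It is $O(\tau)$, because $\mu/L=\delta$ for $m=1$ and $\mu/L=\sqrt{\delta\Lambda}$ for $m=2$. The noise coefficients of $p$ are $\delta$ times smooth bounded functions of $(x,p)$ that do not depend on $x$ outside a compact set. This proves (9) and the bound on $\Gamma$.

By (2), $\mathbf p\cdot w\ge|\rho|(2k|\mathbf q|-\bar kd)$. The first part of (10) follows at once if $k|\mathbf q|\ge\bar kd$. Otherwise $|\mathbf q|\le1/2$ and $|\rho|\le Cd$, and it follows again. Now (9) gives $\mathcal Lp_0\ge k/(2q_0)-O(1+\Lambda)$. Since $p_0$ and $\Gamma(p_0)$ are bounded, Itô's formula gives $\mathbb E\int_0^tq_0^{-1}dt'\le C+C(1+\Lambda)t$. ∎

**Lemma 3.** $\sup_t\mathbb E\theta^2\le C\min\{1,\delta^2+\Lambda^2\}$.

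**Proof.** We may assume $\Lambda\le1$. Put $s=|p-1|$, so $s^2=2(1-p_0)$, and consider
$$
V=\Phi+\frac{A^2}{2\gamma},\qquad \Phi=|\mathbf p|^4+\epsilon_0s^4 .
$$
Regard $\Phi$ as a function of $p_0\ge-\epsilon_0$. Then
$$
-\Phi'=(1-p_0)\big(4p_0(1+p_0)+8\epsilon_0\big)\in[2\epsilon_0s^2,\ Cs^2].
$$
Also $|\mathbf q||\rho|\ge\frac12|q-1|^2\ge\frac14s^2-\frac12d^2$. Hence (10) gives
$$
-\tfrac12\partial\Phi[pw]=\tfrac12\Phi'\,\mathbf p\cdot w\le-\tfrac14k\epsilon_0s^4+Cs^2d^2 .
$$
The terms of $\mathcal LV$ containing $A$ are
$$
A\,e\cdot\big(g(p)-g(q)\big)+2\epsilon_0s^2A\,e\cdot\mathbf p-k_bA^2 .
$$
We have $|g(p)-g(q)|\le C(s+d)^2d$. By Young's inequality and $\epsilon_0\le kk_b/32$, these terms total at most
$$
-\tfrac12k_bA^2+\tfrac18k\epsilon_0s^4+C(s^2d^2+d^4).
$$
Finally, $|\nabla\Phi|\le Cs^3$, $|\nabla^2\Phi|\le Cs^2$ and $\tau\le C(\delta+\Lambda)$. Thus
$$
\mathcal LV\le-c(s^4+A^2)+s^3O(\delta+\Lambda)+s^2O(\delta^2)+O(\delta^4)\le-c'V+O\big((\delta+\Lambda)^4\big).
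$$
Since $V(0)=0$, Lemma 1 gives $\sup_t\mathbb Es^4\le C(\delta+\Lambda)^4$. The claim follows from $\theta\le C(s+d)$ and (8). ∎

**Lemma 4.** *We have*
$$
\delta^2\le C\Theta(\Theta+\delta+\Lambda)+C\delta^3. \tag{11}
$$
*If $\mu\ge1$ and $\zeta\ge0$ is smooth with compact support, then*
$$
\langle\zeta(H)S^2q_0\rangle\le C_\zeta\big(\Theta/\Lambda+\mu^{-1/2}+\delta\big). \tag{12}
$$

**Proof.** Let $G$ be $(e\cdot\mathbf p)^2$ times a cutoff that equals one near $p=1$ and is supported in $p_0>1/2$. On its support, $|w|\le C\theta$ and $|\nabla G|\le C\theta$ by (8). The first-order terms of $\mathcal LG$ are therefore bounded by $\theta\,(C\theta+C|A|+O(\delta+\Lambda))$. The noise term is at least $\delta^2/4$ at $(x,p)=(e,1)$. By Lipschitz continuity it is at least $\delta^2(\frac14-C\theta-C\delta|y|)$ everywhere. Testing with $G$ and using (7) proves (11).

For (12) we need a function that increases under the twist but is insensitive to the singularity of $w$. Define
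$$
N(p)=(p_0^2+\mathbf p^\top D\mathbf p)^{1/2},\qquad \chi=p_0\,ZN-N\,Zp_0=p_0\,ZN+N\,e\cdot\mathbf p .
$$
The flow of $Z$ is $p\cos t+ep\sin t$, so $Z\chi=p_0(Z^2N+N)$. Differentiating $N^2$ twice shows that $N^3(Z^2N+N)$ is the Gram determinant of $p$ and $ep$ in the inner product defining $N$. These vectors are orthonormal in $\mathbb R^4$, so the determinant lies in $[c,C]$. Consequently
$$
Z\chi(p)\ge cq_0-Cd. \tag{13}
$$
Also $\chi(1)=0$ for every $D$, so $|\chi(p)|+|\partial_D\chi(p)|\le C(\theta+d)$.

At a point $q$ with $q_0=0$, put $v=\mathbf q\times D\mathbf q$. The quaternion product $q(D\mathbf q)$ equals $(-N^2,v)$. The derivative of $N$ along it is zero, and $ZN=e\cdot v/N$. Hence
$$
\partial\chi(q)[q(D\mathbf q)]=-N^2ZN+N\,e\cdot v=0 .
$$
By smoothness, this derivative is bounded by $Cq_0$ on the whole hemisphere. It follows that $\partial\chi(q)[qw]$ is bounded. It is in fact at most $C\theta$ in absolute value, because $|w|\le C\theta$ for $q_0\ge1/2$. Replacing $q$ by $p$ gives
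$$
|\partial\chi(p)[pw]|\le C\theta+Cd/q_0. \tag{14}
$$

Now test with $\zeta(H)S\chi(p)$. By Lemma 1, $\zeta(H)S$ has bounded drift and bounded quadratic variation rate. Its covariation rate with $\chi(p)$ is at most $C\delta$, and $d\le C\delta$ on its support. Equations (2), (7), (9), (10), (13) and (14) give
$$
\Lambda\langle\zeta(H)S^2q_0\rangle\le C\big(\Theta+\tau+\delta\langle1/q_0\rangle\big)\le C(\Theta+\tau).
$$
Since $\tau/\Lambda=\mu^{-1}+\mu^{-1/2}+\delta$, this is (12). ∎

## 5. Critical Range of the Pose Filters on SE(3)

Inequality (12) forces a large attitude error provided $S$ does not concentrate at zero. We now prove that it does not.

Call a sequence of parameters *long-range* if $\delta\to0$ and $\mu\to\infty$. Then $L$, $L\delta$ and $\nu$ tend to infinity. Express vectors in an orthonormal frame with third vector $e$. By Lemma 1, the long-run laws of $(y,\alpha,u)$ are tight and have bounded moments. Let $\mathbb M$ be any subsequential weak limit. Below, $o(1)$ is uniform on sets where $H$ is bounded.

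Put $\lambda=1+L^{-2}$, $\delta'=\delta/\lambda$ and $\varpi=1+\delta'y_3$. Define planar variables $(\eta_1,\xi_1)$ and scalar variables $(\eta_2,\xi_2)$ by
$$
\eta_1=y-y_3e,\qquad \xi_1=\alpha\times e,\qquad \eta_2=y_3+\tfrac12\delta'|y|^2,\qquad \xi_2=u_3/\sqrt\lambda .
$$
On bounded sets, $y\mapsto\eta=(\eta_1,\eta_2)$ tends smoothly to the identity, and
$$
\varpi^2=1+2\delta'\eta_2-\delta'^2|\eta_1|^2,\qquad y_3=\frac{2\eta_2-\delta'|\eta_1|^2}{1+\varpi},\qquad \nabla_\eta|y|^2=\frac{2y}{\varpi}. \tag{15}
$$
The definition of $\mathbf a$ gives $u-u_3e=\xi_1/L-(\mathbf a\times e)/(L\mu)$. Substitution in (3) shows that the Stratonovich drifts of $\eta_1$ and $y_3$ are, respectively,
$$
\nu\lambda\varpi\,\xi_1+Ae\times\eta_1-k\eta_1-\frac{\mathbf a\times e}{L^2\delta},\qquad -\nu\delta\,\xi_1\cdot\eta_1+\frac\nu Lu_3-ky_3 .
$$
The terms $\nu\delta\,\xi_1\cdot\eta_1$ cancel in the drift of $\eta_2$. Define
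$$
U=\frac{2\gamma}{m\lambda}|y|^{2m},\qquad X_i=\xi_i\cdot\partial_{\eta_i}-\partial_{\eta_i}U\cdot\partial_{\xi_i},\qquad \nu_1=\nu\lambda,\qquad \nu_2=\frac{\nu\sqrt\lambda}L .
$$
With $\Delta$ the Laplacian in $\eta_1$, the drift of a function of $(\eta,\xi)$ is given by
$$
\mathcal L=\varpi(\nu_1X_1+\nu_2X_2)+\tfrac12\Delta+\mathcal R. \tag{16}
$$
The remainder $\mathcal R$ consists of first derivatives in $\eta$ with locally bounded coefficients, first derivatives in $\xi$ with coefficients $-\kappa\xi+o(1)$, and second derivatives in $\eta$ with coefficients $o(1)$. Thus the large terms are Hamiltonian up to the factor $\varpi$, as in Chaplygin's method of the reducing multiplier.

Let $\mathcal N=\{\eta_1=\xi_1=0\}$.

**Lemma 5.** *Up to an $\mathbb M$-null set, $\{S=0\}\subset\mathcal N$. If $\nu_i\to\infty$, then for every cutoff $\zeta$,*
$$
\int_{\{S=0\}}\zeta(H)\big(|\xi_i|^2-\eta_i\cdot\partial_{\eta_i}U\big)\,d\mathbb M=0, \tag{17}
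$$
*where $H$ and $U$ denote their limits along the sequence.*

**Proof.** Fix a smooth compactly supported $j\ge0$ with $j(0)=1$. Test with $f(S)$, where $f''=j(\cdot/\epsilon)$ and $|f'|\le C\epsilon$. By (5), $\int j(S/\epsilon)|\xi_1|^2d\mathbb M\le C\epsilon$. Hence $\xi_1=0$ almost everywhere on $\{S=0\}$.

Next test with $\nu_i^{-1}\zeta(H)j(S/\epsilon)\,\eta_i\cdot\xi_i$. By Lemma 1 and (16), only the term containing $X_i(\eta_i\cdot\xi_i)$ survives along the sequence. Letting $\epsilon\to0$ afterwards gives (17). For $i=1$ we have $\eta_1\cdot\partial_{\eta_1}U=4\gamma|y|^{2m-2}|\eta_1|^2$, so $\eta_1=0$ almost everywhere on $\{S=0\}$. ∎

### 5.1. Nonlinear Deterministic Pose Filter

**Theorem 1.** *Consider the deterministic filter under Assumption 1, and put $\mathcal E=\min\{1,\sigma+L^2\sigma^2\}$.*

*1) There are $c,C,\sigma_0>0$, depending only on the gains, such that for all $\sigma\le\sigma_0$ and $L\ge1$,*
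$$
c\,\mathcal E\le\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\theta^2\,dt'\le\sup_{t\ge0}\mathbb E\theta^2\le C\mathcal E. \tag{18}
$$
*2) If $\sigma\to0$ and $L\sigma\to\infty$, then*
$$
\liminf_{t\to\infty}\frac1t\int_0^t\mathbb E\theta\,dt'\longrightarrow\pi. \tag{19}
$$

**Proof.** We first show that every limit $\mathbb M$ along a long-range sequence satisfies
$$
\mathbb M(S=0)=0. \tag{20}
$$
Write $U=U(|\eta_1|^2,\eta_2)$ and let $I$ be the planar energy
$$
E=\tfrac12|\xi_1|^2+U(|\eta_1|^2,\eta_2)-U(0,\eta_2). \tag{21}
$$
Then $X_1I=0$, and $\nu_2=\sqrt\lambda$ is bounded. The function $I$ converges locally uniformly, with two derivatives in $\eta$ and one in $\xi$, to a function $I_0\ge0$ whose zero set is $\mathcal N$.

Take a smooth compactly supported $f$ with $f(s)=s$ near zero, and put $f_\epsilon(s)=\epsilon f(s/\epsilon)$. Testing with $\zeta(H)f_\epsilon(I)$ and passing to the limit gives
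$$
\Big|\int\zeta(H)\big(f_\epsilon'\Delta I_0+f_\epsilon''|\nabla_{\eta_1}I_0|^2\big)d\mathbb M\Big|
\le C\int_{\{H\in\operatorname{supp}\zeta\}}\big(|f_\epsilon|+|f_\epsilon'||\nabla I_0|\big)d\mathbb M. \tag{22}
$$
Here $f_\epsilon$ and its derivatives are evaluated at $I_0$, and $C$ is independent of $\epsilon$.

Since $I_0\ge0$, its gradient vanishes on $\mathcal N$, and $|\nabla_{\eta_1}I_0|^2\le CI_0$ on bounded sets. As $\epsilon\to0$, the function $f'_\epsilon(I_0)$ tends boundedly to $1_{\mathcal N}$. The term with $f''_\epsilon$ and the integrand on the right tend boundedly to zero. Therefore
$$
\int_{\mathcal N}\zeta(H)\,\Delta I_0\,d\mathbb M=0. \tag{23}
$$
In the present case $\Delta I_0=8\gamma$. Thus $\mathbb M(\mathcal N)=0$, and Lemma 5 gives (20).

The rest of the proof uses only (20) and Lemmas 1, 3 and 4, so it applies to either value of $m$.

The upper bound in (18) is Lemma 3. If the lower bound failed, there would be a sequence with $\delta\to0$ and $\Theta/\min\{1,\delta+\Lambda\}\to0$. If $\mu$ is bounded along a subsequence, then $\Lambda\le C\delta$ and $\Theta=o(\delta)$, contradicting (11). Otherwise the sequence is long-range, with $\Theta\to0$ and $\Theta/\Lambda\to0$. Then $\langle1-q_0\rangle\to0$, and (12) gives $\int\zeta(H)S^2d\mathbb M=0$ for every $\zeta$. This contradicts (20).

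For part 2, $\Lambda\to\infty$, so the sequence is long-range. As $\Theta\le\pi$, (12) gives $\langle\zeta(H)S^2q_0\rangle\to0$. For $0\le\zeta\le1$,
$$
q_0\le\epsilon^{-2}\zeta(H)S^2q_0+1_{\{|S|\le\epsilon\}}+1-\zeta(H).
$$
Average this inequality and pass to any convergent subsequence. Then let $\epsilon\to0$ and $\zeta\uparrow1$. By (20) and Lemma 1, $\langle q_0\rangle\to0$. Since $\pi-\theta\le\pi q_0$, (19) follows. ∎

### 5.2. Nonlinear Stochastic Pose Filter in Stratonovich Sense

The quartic potential causes two difficulties. First, the axial oscillator is also fast, since $\nu_2=L\delta\sqrt\lambda$, so it exchanges energy rapidly with the planar one. We therefore replace the energy by an adiabatic invariant. Second, the potential is degenerate at the origin, so escape from there needs a separate argument. The following two lemmas are proved in the appendices.

Assign weight $1$ to $\eta$, weight $2$ to $\xi_1$, weight $-1$ to $\delta'$ and weight $0$ to $\lambda\in[1,2]$. Put $\ell=(|\eta|^4+|\xi_1|^2)^{1/4}$.

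**Lemma 6.** *Let $m=2$. For some $\delta_0>0$ there are smooth real functions $I,\psi$ of $(\eta,\xi_1,\delta',\lambda)$ on $\{\ell>0,\ |\delta'|\ell<\delta_0\}$, homogeneous of weights $3$ and $1$, such that*
$$
X_1I=0,\qquad \partial_{\eta_2}I=X_1\psi .
$$
*At $(\delta',\lambda)=(0,1)$, the function $I$ is positive off $\mathcal N$, while $I=0$ and $\Delta I=4\sqrt\gamma\,|\eta_2|$ on $\mathcal N$.*

**Lemma 7.** *Let $m=2$ and $K=(\nu_1^{-2}+U+\frac12|\xi|^2)^{1/2}$. Far enough along a long-range sequence, there is a smooth function $G(\eta,\xi)$ on $\{K\le1/4\}$ such that*
$$
K\le G\le CK,\qquad |\nabla_\eta G|\le C\sqrt K,\qquad |\nabla_\eta^2G|+|\nabla_\xi G|\le C,
$$
$$
\big(\varpi\nu_1X_1+\varpi\nu_2X_2+\tfrac12\Delta\big)G\ge1 .
$$

**Theorem 2.** *Consider the stochastic filter under Assumption 1.*

*1) There are $c,C,\sigma_0>0$, depending only on the gains, such that (18) holds for all $\sigma\le\sigma_0$ and $L\ge1$ with*
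$$
\mathcal E=\min\{1,\ \sigma+L^4\sigma^3\}.
$$
*2) If $\sigma\to0$ and $L\sigma^{3/4}\to\infty$, then (19) holds.*

**Proof.** By the last part of the proof of Theorem 1, it suffices to establish (20).

*Step 1: reduction to the origin.* Take $I,\psi$ from Lemma 6. The derivatives of $I$ up to second order in $\eta$ and first order in $\xi_1$ have positive weight. They therefore extend continuously by zero to $\ell=0$. This regularity suffices for Itô's formula, since $\xi_1$ has finite variation.

Let $\psi_L=\psi\,j(\ell\sqrt L)$, where $j$ is smooth, zero near zero, and one on $[1,\infty)$. By homogeneity, on bounded sets,
$$
|\psi_L|+|\nabla_\eta\psi_L|\le C,\qquad |\nabla^2_\eta\psi_L|+|\nabla_{\xi_1}\psi_L|\le C\sqrt L,\qquad |\partial_{\eta_2}I-X_1\psi_L|\le C/L .
$$
For the last bound, the difference vanishes when $\ell\ge L^{-1/2}$ and is at most $C\ell^2$ otherwise.

For fixed $\epsilon$, consider
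$$
G_\epsilon=f_\epsilon(I)-\frac{\nu_2}{\nu_1}\,\xi_2f_\epsilon'(I)\psi_L .
$$
The large terms in (16) act on it as
$$
\varpi\nu_2\xi_2f'_\epsilon(I)\big(\partial_{\eta_2}I-X_1\psi_L\big)-\varpi\frac{\nu_2^2}{\nu_1}X_2\big(\xi_2f'_\epsilon(I)\psi_L\big).
$$
This is $o(1)$, because $\nu_2/L=\delta\sqrt\lambda$ and $\nu_2^2/\nu_1=\delta$. Since $\nu_2/\nu_1\le1/L$, the correction $G_\epsilon-f_\epsilon(I)$, its $\eta$-gradient and its image under $\frac12\Delta+\mathcal R$ are also $o(1)$.

Testing with $\zeta(H)G_\epsilon$ therefore gives (22) again, with $I_0$ the value of $I$ at $(\delta',\lambda)=(0,1)$. Hence (23) holds, and $\eta_2=0$ almost everywhere on $\mathcal N$. Lemma 5, including (17) for $i=2$, now shows that
$$
\mathbb M(S=0)\le\mathbb M(\eta=0,\ \xi=0).
$$

*Step 2: no mass at the origin.* Take $G$ from Lemma 7. By (16),
$$
\mathcal LG\ge1-C\sqrt K-o(1),\qquad \Gamma(G)\le CK .
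$$
For small $\epsilon$, choose a smooth nondecreasing $h_\epsilon$ with $h_\epsilon'=1$ on $[0,\epsilon]$, $h_\epsilon=0$ on $[2\epsilon,\infty)$ and $|h''_\epsilon|\le C/\epsilon$. Test with $h_\epsilon(G)$, extended by zero. This gives
$$
\big(1-C\sqrt\epsilon-o(1)\big)\langle1_{\{G\le\epsilon\}}\rangle\le C\langle1_{\{\epsilon\le G\le2\epsilon\}}\rangle .
$$
The function $K$ tends to $K_\infty=(\gamma|\eta|^4+\frac12|\xi|^2)^{1/2}$. Consequently
$$
\mathbb M(K_\infty=0)\le C\,\mathbb M(\epsilon/C\le K_\infty\le2\epsilon).
$$
The right side tends to zero with $\epsilon$, which proves (20). ∎

**Remark 1.** Take $L=\sigma^{-7/8}$ and let $\sigma\to0$. For any fixed tuning of either filter, the deterministic filter has $\sup_t\mathbb E\theta^2\le C\sigma^{1/4}$, while the long-run mean error of the stochastic filter tends to $\pi$. Since $|\rho|=\tan(\theta/2)$, Jensen's inequality shows that the long-run mean of its Rodrigues error tends to infinity. Thus no bound on that error can depend only on the gains and on upper bounds for the sensor noise and bias.

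**Remark 2.** The failure comes from one term of the design. If the lever-arm term $-\gamma\nu\,e\times F$ is deleted from (3), the attitude and gyro bias equations no longer involve $L$. The function $|\mathbf q|^4+|\hat b_\Omega|^2/(2\gamma)$ then has drift at most $-4k|\mathbf q|^4-k_b|\hat b_\Omega|^2+C\sigma|\mathbf q|^2$. Hence $\sup_t\mathbb E\theta^2\le C\sigma$ at every range. This gives a quantitative reason for decoupling of the kind proposed in [5].

## 6. Conclusion

For a body at rest, with exact pose measurements and initialization, no bias, weak isotropic velocity noise and fixed gains, the long-run attitude errors of both filters in [1] have been determined up to constant factors. The guarantee for the stochastic filter extends from range $\sigma^{-1/2}$ to range $\sigma^{-3/4}$, and far beyond that range its error approaches a half-turn. The deterministic filter has the larger critical range $\sigma^{-1}$.

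The lower bounds limit every guarantee for these filters over a class of motions and sensors that includes this case. The matching upper bounds are proved only under Assumption 1. Moving bodies and gains scheduled with range are not treated.

## Appendix A. The Adiabatic Invariant

**Proof of Lemma 6.** The action is written as a contour integral, following Sommerfeld's classical method, so that it stays smooth at degenerate orbits.

Write $r=\eta_2$, $\varrho=|\eta_1|^2$ and $J=\det(\eta_1,\xi_1)$, and take $E$ from (21). The quantities $E,J,r$ are invariant under $X_1$. Define
$$
Q(s)=2s\big(E-U(s,r)+U(0,r)\big)-J^2 .
$$
Direct calculation gives
$$
Q(\varrho)=(\eta_1\cdot\xi_1)^2,\qquad X_1\varrho=2\eta_1\cdot\xi_1,\qquad X_1(\eta_1\cdot\xi_1)=Q'(\varrho). \tag{24}
$$

*The contour.* At $\delta'=0$,
$$
Q(s)=2s\big(E-\tfrac\gamma\lambda(2r^2s+s^2)\big)-J^2 .
$$
This cubic is strictly concave on $[0,\infty)$, with $Q(0)\le0\le Q(\varrho)$ and $Q'(0)\ge0$. It therefore has roots $0\le s_1\le\varrho\le s_2$, counted with multiplicity. Its third root is $-2r^2-s_1-s_2$, which is negative when $\ell>0$.

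Choose a disc centered on the real axis that contains $[0,s_2]$ in its interior and excludes the third root from its closure. Then $Q<0$ at both ends of its real diameter. For nearby points and small $\delta'$, (15) and Rouché's theorem show that $Q$ is holomorphic near the closed disc and has exactly two zeros in it. Since $Q(\varrho)\ge0$, these zeros are real. They are the endpoints of the component of $\{Q\ge0\}$ that contains $\varrho$.

*The action.* Let $Y=\sqrt{-Q}$ be the branch near the boundary circle that is positive at its right endpoint. Define
$$
I=-\frac1{2\pi i}\oint\frac{Y(s)}s\,ds .
$$
This is a real analytic function of $(E,J^2,r,\delta',\lambda)$, so $X_1I=0$. With $W(s)=\partial_r(U(s,r)-U(0,r))$, its partial derivatives in these variables are
$$
I_E=\frac1{2\pi i}\oint\frac{ds}Y,\qquad I_r=-\frac1{2\pi i}\oint\frac{W\,ds}Y .
$$
Shrinking the contour shows that $I_E>0$: it equals $\pi^{-1}\int_{s_1}^{s_2}Q^{-1/2}ds$, or a positive residue if $s_1=s_2$. At fixed $(\eta_1,\xi_1)$ we obtain
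$$
\partial_{\eta_2}I=W_0(\varrho),\qquad W_0=I_EW+I_r,\qquad \oint W_0\,ds/Y=0 .
$$

*The corrector.* Let $\mathcal A$ be the Banach space of functions holomorphic in the disc and continuous on its closure, and let $\mathcal A^1=\{h:h,h'\in\mathcal A\}$. Consider
$$
\mathcal T:\mathcal A^1\times\mathbb C\to\mathcal A,\qquad \mathcal T(h,z)=2Qh'+Q'h+z .
$$
Differentiation has Fredholm index $1$, multiplication by $Q$ has index $-2$, and $h\mapsto Q'h$ is compact. With the extra scalar variable, $\mathcal T$ has index zero.

On the circle, $(2Qh'+Q'h)/Y=-2(Yh)'$. Hence
$$
\oint\mathcal T(h,z)\,ds/Y=2\pi i\,I_Ez. \tag{25}
$$
If $\mathcal T(h,z)=0$, then $z=0$ and $Qh^2$ is constant. As $Q$ has a zero, $h=0$. Thus $\mathcal T$ is invertible, and its inverse depends analytically on the parameters.

Solve $\mathcal T(h,z)=W_0$. By (25), $z=0$, and by uniqueness $h$ is real on the real axis. Set $\psi=(\eta_1\cdot\xi_1)h(\varrho)$. Then (24) gives $X_1\psi=W_0(\varrho)=\partial_{\eta_2}I$.

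Cauchy's theorem and uniqueness show that these local definitions agree on overlaps. Compactness of $\{\ell=1\}\times[1,2]$ gives $\delta_0$, and scaling extends the definitions to the stated domain. The weights of $s,Q,I,h$ are $2,6,3,-2$, so $\psi$ has weight $1$.

*Positivity.* Let $(\delta',\lambda)=(0,1)$. Shrinking the contour gives
$$
I=|J|+\frac1\pi\int_{s_1}^{s_2}\frac{\sqrt{Q(s)}}s\,ds ,
$$
which vanishes exactly on $\mathcal N$. There $Y=s\sqrt{2\gamma(2r^2+s)}$, so $I_E=1/(2\sqrt\gamma|r|)$. Also $\nabla_{\eta_1}E=0$, $\Delta E=8\gamma r^2$, and $J^2$ vanishes to fourth order. Hence $\Delta I=4\sqrt\gamma|r|$. ∎

## Appendix B. Escape from the Origin

**Proof of Lemma 7.** The two oscillators are added one at a time. For $i=0,1,2$, let
$$
K_i^2=\nu_1^{-2}+U+\tfrac12\sum_{j\le i}|\xi_j|^2,\qquad 
\mathcal L_i=\tfrac12\Delta+\varpi\sum_{j\le i}\nu_jX_j,\qquad 
\mathcal V_i=\sum_{j\le i}\frac{\eta_j\cdot\xi_j}{\nu_j}.
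$$
Work on $\{K_2\le1/4\}$, far enough along the sequence that $1/2\le\varpi\le2$. Note that $\nu_2\le\nu_1$. Starting from $G_0=|\eta_1|^2$, define
$$
G_i=M_iK_i+2\Psi_i,\qquad \Psi_i=\frac{G_{i-1}+\nu_i^2K_i\mathcal V_i}{1+\nu_i^2K_i^3}\qquad(i=1,2),
$$
where the constants $M_i$ will be chosen large. We prove by induction that
$$
|G_i|\le CK_i,\quad |\nabla_\eta G_i|\le C\sqrt{K_i},\quad |\nabla_\eta^2G_i|+|\nabla_\xi G_i|\le C,\quad \mathcal L_iG_i\ge1. \tag{26}
$$
These bounds hold for $i=0$. Fix $i\ge1$ and write $K=K_i$, $b=\nu_iK^{3/2}$ and $z=|y|/\sqrt K\le C$. Then
$$
|\nabla_\eta K|\le C|y|,\qquad |\nabla_\eta^2K|\le Cz^2,\qquad |\nabla_\xi K|\le C,\qquad X_jK=0\quad(j\le i).
$$
The function $K$ is convex and increasing in $|y|^2$, and $\Delta|y|^2=4+o(1)$. Hence
$$
\mathcal L_iK\ge cz^2. \tag{27}
$$

Write $\Psi_i=f_1(K)G_{i-1}+f_2(K)\,\nu_i\mathcal V_i$, where
$$
f_1=\frac1{1+b^2},\qquad f_2=\frac{K^{-1/2}b}{1+b^2}.
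$$
Uniformly in $\nu_i$, we have $|f_1^{(n)}|\le CK^{-n}$ and $|f_2^{(n)}|\le CK^{-n-1/2}$ for $n\le2$. Since $|\eta|\le C|y|$, and $|\xi_j|\le CK$ and $\nu_i/\nu_j\le1$ for $j\le i$, the product rule gives the first three bounds in (26).

We also have $|\partial_{\eta_i}G_{i-1}|\le C|y|$. This is clear for $i=1$. For $i=2$ it holds because $G_1$ depends on $\eta_2$ only through $K_1$, with bounded derivative in $K_1$. As $G_{i-1}$ does not depend on $\xi_i$,
$$
\mathcal L_iG_{i-1}\ge1-Cbz .
$$
Furthermore,
$$
\mathcal L_i\mathcal V_i=\varpi\sum_{j\le i}\big(|\xi_j|^2-\eta_j\cdot\partial_{\eta_j}U\big)\ge K^2-\nu_1^{-2}-C|y|^4 .
$$
Every term of $\mathcal L_i\Psi_i$ in which a derivative from $\Delta$ falls on $K$ is bounded by $Cz$. Therefore
$$
\mathcal L_i\Psi_i\ge\frac{1-Cbz+b^2-K-Cb^2z^4}{1+b^2}-Cz\ge\frac34-C'z\ge\frac12-C''z^2 .
$$
By (27), a sufficiently large $M_i$ gives $\mathcal L_iG_i\ge1$. Since $|\Psi_i|\le CK_i$, it also gives $G_i\ge K_i$. Take $G=G_2$. ∎
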